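# Square-Root Dependence on the Deletion Bound in Quantile Sketches for Distinct or Integer Keys

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the bounded deletion model, at least a $1/\alpha$ fraction of the inserted items survive. The KLL$^\pm$ sketch of Zhao et al. (PVLDB 2021) estimates the rank of an item to precision $\epsilon$, with constant failure probability, in $O(\alpha^{1.5}/\epsilon)$ words. Subtracting two insertion-only sketches gives $O(\alpha/\epsilon)$. We lower the exponent of $\alpha$ to $1/2$ by hashing keys as well as comparing them. When no key is inserted twice, we give a fully mergeable sketch for any total order that uses $O(\frac{\sqrt\alpha}{\epsilon}\log^2 2\alpha)$ words besides shared hash seeds. For multisets of integers below $U$, we give a streaming sketch of $\frac{\sqrt\alpha}{\epsilon}\,\mathrm{polylog}(\frac{\alpha\log U}{\epsilon})$ words. The first bound is optimal up to the factor $\log^2\alpha$ when the order is available only through a bounded number of comparator calls, $\alpha\le\epsilon^{-2}$, and keys have at least a constant times $\log(\alpha/\epsilon)$ bits.

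## 1 INTRODUCTION

Quantile sketches summarize the distribution of a large dataset in one pass and little memory. When records can also be deleted, the error must be small relative to the data that remain. The bounded deletion model of Jayaram and Woodruff [11] measures this difficulty by a parameter $\alpha$, an upper bound on the ratio of inserted items to surviving items.

Zhao et al. [20] introduced quantile sketches in this model. Their KLL$^\pm$ sketch uses $O(\frac{\alpha^{1.5}}{\epsilon}\log^2\log\frac1{\epsilon\delta})$ words for precision $\epsilon$ and failure probability $\delta$. Linear dependence on $\alpha$ follows by summarizing insertions and deletions separately, each to precision $\epsilon/2\alpha$. This looks like a natural limit, because the sketch does not know which part of the data will survive. To our knowledge, the only earlier ways around it pay a power of $\log U$ for a universe of size $U$, or a second factor of $1/\epsilon$.

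We pass this limit by combining two summaries. Compactors holding about $k$ keys move roughly $\alpha n/k$ updates to the wrong side of a query, where $n$ is the number of survivors. A hash-based sample of $s$ survivors gives each sampled key the weight $n/s$. We feed the compactors the *difference* between the stream and its weighted sample. Each misplaced update then contributes an error of mean zero and variance about $n/s$. The total error is about $n\sqrt{\alpha/(ks)}$, so $k\approx s\approx\sqrt\alpha/\epsilon$ is enough.

Write $\Lambda=\log(1/\delta)$ and
$$K=\Big(\frac{\sqrt{\alpha\Lambda}}{\epsilon}+\Lambda\Big)\log^2(2\alpha).$$
Like Theorems 1 and 2 of [20], our results concern the rank of a single item. The contributions are:

(i) a fully mergeable sketch of $O(K)$ words, plus shared hash seeds, for distinct keys under any total order (Theorem 1);

(ii) a streaming extension to repeated keys, which adds about $\alpha K$ tags whose size does not depend on the key length (Theorem 2);

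(iii) a streaming sketch for multisets of integers that uses $\frac{\sqrt\alpha}{\epsilon}\Lambda\,\mathrm{polylog}(\frac{\alpha\log U}{\epsilon})$ words in total (Theorem 3);

(iv) a lower bound of $\Omega(\min\{\sqrt{\alpha\Lambda}/\epsilon,\ \Lambda/\epsilon^2\})$ words for algorithms that may encode keys arbitrarily but learn their order from a bounded number of comparator calls. It holds for $\epsilon\le1/32$, $7\le\Lambda\le\alpha$ and long enough keys (Theorem 4).

Section 2 gives the model and earlier work. Section 3 presents the sketch for distinct keys, and Section 4 treats repeated keys. Section 5 proves the lower bound, and Section 6 concludes.

## 2 BACKGROUND

Keys are $L$-bit strings with a total order, where $L\ge2$ and $U=2^L$. Update $t$ has a key $y_t$ and a sign $\sigma_t$, which is $+1$ for an insertion and $-1$ for a deletion. Only present items are deleted. After $I$ insertions and $D$ deletions, put $N=I+D$ and $n=I-D$. We assume that $n\geq 1$ and $I\le\alpha n$ at query time. The rank $R(x)$ is the number of surviving items that are at most $x$.

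A stream has *distinct keys* if no key is inserted twice. This covers repeated values whenever each update carries a row identifier that is never reused, since the identifier can be made part of the key.

### 2.1 Randomized Algorithms

For $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, an *$(\epsilon,\delta)$ rank sketch* returns $\hat R(x)$ with $\Pr[|\hat R(x)-R(x)|>\epsilon n]\le\delta$. The input and the query are fixed independently of the sketch's randomness. The sketch is *fully mergeable* [1] if its size and error guarantees hold under every fixed sequence of merges.

Algorithms know $\alpha$ and an upper bound $\bar N\geq 2$ on $N$. They do not know $n$ in advance. A word has $L+\log\bar N$ bits. Logarithms are base 2, and all our space bounds are worst-case.

### 2.2 Quantile Sketch: Insertion-only Model

Manku et al. [14] summarized streams with a hierarchy of compactors. Karnin, Lang and Liberty [13] used geometrically decreasing capacities to reach $O(\epsilon^{-1}\log\log\frac1\delta)$ words, or $O(\epsilon^{-1}\log^2\log\frac1\delta)$ with mergeability. For integer keys, Gupta, Singhal and Wu [9] refined the q-digest [17] to $O(1/\epsilon)$ words, deterministically. Two copies of any of these sketches handle bounded deletions at $O(\alpha)$ times the cost.

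### 2.3 Quantile Sketch: Models with Deletions

In the bounded deletion model, KLL$^\pm$ was followed by the deterministic Dyadic SpaceSaving$^\pm$ sketch [19], whose space is linear in $\alpha$. In the turnstile model, Bulánek et al. [4] sharpened the Dyadic Count Sketch (DCS) [18] to $O(\epsilon^{-1}L^{3/2})$ words. Put $\lambda=\log(\alpha L/\epsilon)$. Under bounded deletions, the sampling method of [11] shortens such counters to $O(\lambda)$ bits, and we regard that combination as known. One can also draw $O(\epsilon^{-2})$ survivors with turnstile samplers [12].

| Sketch | Words for constant $\delta$ | Keys |
|---|---|---|
| KLL$^\pm$ [20] | $O(\alpha^{1.5}/\epsilon)$ | any order |
| Two KLL sketches [13] | $O(\alpha/\epsilon)$ | any order |
| Two copies of [9] | $O(\alpha/\epsilon)$ | integers |
| DCS with short counters [4, 11, 18] | $\epsilon^{-1}\sqrt L\,\mathrm{poly}(\lambda)$ | integers |
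| Sampling [12] | $\epsilon^{-2}$, up to logarithms | any order |
| **Theorem 1** | $O(\epsilon^{-1}\sqrt\alpha\log^2 2\alpha)$, plus seeds | any order, distinct |
| **Theorem 3** | $O(\epsilon^{-1}\sqrt\alpha\,\lambda\log^2L)$ | integers |

**Table 1: Rank sketches under bounded deletions.**

Up to logarithms, the best earlier bound is $\epsilon^{-1}\min\{\alpha,\sqrt L,1/\epsilon\}$ words. We replace $\alpha$ by $\sqrt\alpha$. For example, with $\alpha=1/\epsilon=\sqrt L$ and $\log\bar N\le L$, the best earlier bounds are about $L^2$ bits, while Theorem 3 gives $O(L^{7/4}\log^3L)$. For very small $\delta$, the sketches that are linear in $\alpha$ remain preferable.

## 3 THE RESIDUAL QUANTILE SKETCH

This section assumes distinct keys. Let $p$ be the least even integer that is at least $\log(16/\delta)$. For a large constant $C\ge16$, set
$$a=\lceil\log 2\alpha\rceil,\qquad k=\Big\lceil C\Big(\frac{\sqrt{\alpha p}}{\epsilon}+p\Big)\Big\rceil,\qquad s=ak,\qquad d=\lceil\log(32\alpha a)\rceil .$$

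### 3.1 Basic Structure

Let $J=\lceil\log\bar N\rceil$. Draw independent hash functions $b_0,\dots,b_{J-1}$, each assigning $p$-wise independent uniform bits to the keys. Each takes $O(p)$ words. Put $b_j=0$ for $j\ge J$.

Let $P_0$ contain all keys, and let $P_{j+1}=\{y\in P_j:b_j(y)=1\}$. *Level $j$* receives the updates whose keys lie in $P_j$. Let $N_j$ be their number, and let $R_j(x)$ be the rank of $x$ among the survivors in $P_j$.

At level $j$, update $t$ has *charge* $\sigma_t(1-2b_j(y_t))$. The total charge of the level's updates with keys at most $x$ is the *residual* $Z_j(x)=R_j(x)-2R_{j+1}(x)$. For every $m$,
$$R(x)=2^mR_m(x)+\sum_{j<m}2^jZ_j(x).\tag{1}$$
This telescoping identity is the basis of the recursive sketches of Braverman and Ostrovsky [3]. We will recover one sparse level $m$ exactly and estimate the residuals with compactors. Summaries and sampling were also combined by Huang, Yi and Zhang [10], for distributed rank tracking.

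For recovery we use the characteristic polynomial method of [15]. Identify keys with nonzero elements of $\mathrm{GF}(2^{L+1})$, and define the *series* of level $j$ by
$$F_j(z)=\prod_{t:\,y_t\in P_j}(1-y_tz)^{\sigma_t}\bmod z^{4s+1}.$$
A deletion cancels its insertion. If the level has at most $4s$ survivors, the truncation loses nothing, and factoring $F_j$ reveals them.

### 3.2 Charged Compaction

A *stack* of even capacity $\kappa$ has buffers at heights $0,1,2,\dots$, holding entries of the form (key, charge). New updates enter at height 0. Two stacks are merged by concatenating buffers of equal height. After either operation we run Algorithm 1.

**Algorithm 1: Charged Compaction**
```
while some buffer has at least κ entries:
    let h be the lowest such height
    remove its first κ entries and sort them stably by key
    for r = 1, ..., κ/2:
        append (key[2r], charge[2r-1] + charge[2r]) at height h+1
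```

An entry at height $h$ represents $2^h$ updates. Its key is their largest key, and its charge is their total charge. No decision of the algorithm depends on a charge.

### 3.3 Updates and Merges

Level $j$ is *open* if $N_j<k$, and *closed* otherwise. Let $j^*$ be the lowest open level. The sketch stores $I$, $D$, $j^*$ and the list of updates at level $j^*$. Since the levels are nested, this list determines the updates of every open level.

A closed level $j$ has its series $F_j$ and, for each integer $0\le i\le2\log k$, a stack $\mathcal C_{j,i}$ of capacity $k_i=2\lceil k2^{-i/2}\rceil$. Each of these stacks receives all the updates of the level and records $N_j$. Two rules limit the space:

- Drop $F_j$ when $j<j^*-d$.
- Drop $\mathcal C_{j,i}$ when $j<j^*-d-i$ or $N_j>T_i$, where $T_i=24\alpha s4^i$.

To merge two sketches, first find the new $j^*$. It is at least as large as both old values, so the two lists determine it. Concatenate the lists and filter them to obtain the new list. Then build each structure that the rules retain at a closed level. An input in which that level was closed contributes its own structure: stacks are merged and series are multiplied. An input in which the level was open contributes the level's listed updates, in order. A single update is handled as a merge with a one-update sketch.

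Neither $N_j$ nor $j^*$ decreases in a merge. Hence a structure that the rules retain at the end was never dropped earlier. It equals the corresponding structure of the *ideal run*, in which nothing is ever dropped.

### 3.4 Estimating Ranks

Let $m\ge0$ be the least integer with $n2^{-m}\le s$. This value is not random, and $m\le J$. Obtain $R_m(x)$ from the list if level $m$ is open, and from $F_m$ otherwise. For each $0\le j<m$, put $i=m-1-j$ and define $\hat Z_j(x)$ as follows:

- If level $j$ is open, use the exact value from the list.
- If it is closed and $i\le2\log k$, add the charges of the entries of $\mathcal C_{j,i}$ with keys at most $x$.
- Otherwise, use 0.

Return $\hat R(x)=2^mR_m(x)+\sum_{j<m}2^j\hat Z_j(x)$. If a needed structure is missing or recovery fails, the answer is arbitrary.

### 3.5 An Illustrative Example

Suppose a stack of capacity 4 at level $j$ receives insertions of $2,5,7,9$, with hash bits $0,1,0,1$. The charges are $+1,-1,+1,-1$, and compaction leaves $(5,0)$ and $(9,0)$. Deleting 7 then adds the entry $(7,-1)$. At $x=8$ the residual is 0 and the estimate is $-1$, because the insertion of 7 was moved past the query. If $b_j(7)$ had been 1, the stack would hold the same keys and the error would have the opposite sign.

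### 3.6 Error in Compaction

We use two standard moment bounds. Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Lemma 1.** *If $X$ is a sum of $p$-wise independent indicators and has mean $\mu$, then $\|X\|_p\le\mu+p$. If $p$ is even and $Z$ is a sum of $r$ uniform signs that are $p$-wise independent, then $\|Z\|_p\le\sqrt{pr}$.*

*Proof.* Expand $\mathbb EX^p$ and choose the $p$ indices in turn. An index either repeats an earlier one, in at most $p$ ways, or is new and contributes a total factor of at most $\mu$. In $\mathbb EZ^p$, a term is nonzero only if its indices can be grouped into equal pairs. There are at most $(p-1)!!\,r^{p/2}\le(pr)^{p/2}$ such terms. ∎

Fix the query $x$. An update in a stack is *misplaced* if its key is at most $x$ but the key of its entry exceeds $x$.

**Lemma 2.** *Suppose a stack of capacity $\kappa$ has received $r$ updates through any sequence of merges. Then at most $Hr/\kappa$ of them are misplaced, where $H$ is the number of integers $h\ge0$ with $2^h\kappa\le r$.*

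*Proof.* In one compaction, at most one sorted pair has its first key at most $x$ and its second key above $x$. A compaction at height $h$ therefore misplaces at most $2^h$ further updates. It involves $2^h\kappa$ updates, and each update is compacted at most once at that height. So there are at most $\lfloor r/(2^h\kappa)\rfloor$ such compactions. Sum over $h$. ∎

Put $H_i=1+\log(T_i2^{i/2}/k)$. Then $H_i=O(a+i)$, with a constant independent of $C$.

**Proposition 1.** *Let $j=m-1-i\geq0$. In the ideal run, condition on $b_0,\dots,b_{j-1}$ and suppose $N_j\le T_i$. Then $Z_j(x)-\hat Z_j(x)$ is a sum of at most $H_i2^{i/2}N_j/k$ uniform signs that are $p$-wise independent.*

*Proof.* The conditioning determines which updates reach level $j$, when the level closes, and how the updates are grouped in every stack. If the level is open, the error is zero.

If a stack is used, the error is the total charge of the misplaced updates, since compaction never lowers a key. Lemma 2 bounds their number as claimed. If the estimate 0 is used, the error is the total charge of the updates with keys at most $x$. There are at most $N_j$ of these, and $2^{i/2}>k$ in this case.

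In both cases the set of updates is now fixed, while $b_j$ is still random. A key has at most one insertion and one deletion, and their charges are opposite. Each key $y$ thus contributes either 0 or a fixed sign times $1-2b_j(y)$. ∎

### 3.7 Space Bound

We first bound the failure probability. Membership in $P_j$ is $p$-wise independent across keys and has probability at most $2^{-j}$. There are at most $\alpha n$ keys, each with at most two updates. By Lemma 1,
$$\|N_j\|_p\le2(\alpha n2^{-j}+p).\tag{2}$$
For $j=m-1-i$ this is at most $6\alpha s2^i$, because $n2^{-m}\le s$ and $p\le s$.

In the ideal run, let $E_j=(Z_j(x)-\hat Z_j(x))\,\mathbf 1[N_j\le T_i]$. Proposition 1 and Lemma 1 give
$$\|E_j\|_p\le\sqrt{pH_i2^{i/2}\|N_j\|_p/k}\le2^{3i/4}\sqrt{6p\alpha sH_i/k}.$$
By the minimality of $m$, we have $2^j<2^{-i}n/s$. Using $s=ak$ and taking $C$ large,
$$\Big\|\sum_{j<m}2^jE_j\Big\|_p\le n\sqrt{\frac{6p\alpha}{sk}}\sum_{i\ge0}2^{-i/4}\sqrt{H_i}=O\Big(\frac{n\sqrt{p\alpha}}{k}\Big)\le\frac{\epsilon n}4.\tag{3}$$

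By Markov's inequality for $p$th moments, each of the following events has probability at most $2^{-p}$.

- **(A)** $|\sum_{j<m}2^jE_j|>\epsilon n/2$. This follows from (3).
- **(B)** $N_{m-1-i}>T_i$ for some $i$. By (2), the probability is at most $\sum_{i\geq 0}2^{-(i+2)p}$.
- **(C)** $N_{m+d-1}\ge k$. By (2), this count has norm at most $2(\alpha s2^{1-d}+p)\le k/4$.
- **(D)** Level $m$ has more than $4s$ survivors. Their number has norm at most $s+p\le2s$.

Suppose none of them occurs. Then $j^*\le m+d-1$, so the rules retain every series and stack that the query needs. Level $m$ is recovered exactly, and every indicator in the $E_j$ equals 1. By (1), the error is at most $\epsilon n/2$. The failure probability is at most $4\cdot2^{-p}\le\delta$.

For the space, the list takes $O(k)$ words and the at most $d$ series take $O(ds)=O(a^2k)$ words. For each $i$, at most $d+i$ stacks are retained, and each has at most $H_i+1$ buffers. Since $k_i\le4k2^{-i/2}$, the stacks take
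$$O\Big(\sum_{i\ge0}(a+i)^2\,k\,2^{-i/2}\Big)=O(a^2k)$$
words. This proves the main theorem.

**Theorem 1.** *In the bounded deletion model with distinct keys under any total order, there is a fully mergeable $(\epsilon,\delta)$ rank sketch of*
$$O\left(\Big(\frac{\sqrt{\alpha\log(1/\delta)}}{\epsilon}+\log\frac1\delta\Big)\log^2(2\alpha)\right)$$
*words. It also reads $O(\log\frac1\delta\log\bar N)$ words of hash seeds, shared by all sketches that are merged.*

The proof uses the assumptions on the input only for the sketch that is queried. An insertion and its deletion may therefore arrive at different sites. To answer all ranks at once, replace $\delta$ by $\delta/(\bar N+1)$ and take a union bound over the intervals between inserted keys.

## 4 REPEATED KEYS

With repeated keys, Proposition 1 fails because all copies of a key share one hash bit. We give two remedies. Both are for a single stream, and we do not claim mergeability for them.

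### 4.1 Arbitrary Orders

Give each insertion an independent random *grade* $\ell\in\{0,\dots,J\}$, with $\Pr[\ell\ge j]=2^{-j}$ for $j\le J$. An update belongs to level $j$ if $\ell\ge j$, and its bit there is $\mathbf 1[\ell>j]$. Listed updates store their grades.

The *partner* of a deletion is the latest insertion of the same key that has no partner yet. We track partners in the manner of Gemulla, Lehner and Haas [8]. Let $j_0\ge0$ be the least integer with $2^{j_0}\ge I/(\alpha s)$, for the current $I$. This threshold is deterministic and never decreases. At query time $j_0\le m$, since $2^m\ge n/s\ge I/(\alpha s)$.

For each surviving insertion of grade at least $j_0$, keep a *tag*. It holds a fingerprint of the key, the grade, and the number of later surviving copies of that key. An insertion increments the counts of the existing tags with its fingerprint. A deletion removes the matching tag of count zero, if there is one, and decrements the other matching tags. The removed tag belongs to its partner, and the deletion inherits that grade. If there is no such tag, the deletion draws a fresh grade conditioned on $\ell<j_0$.

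Fingerprints of $O(\log(\bar N/\delta))$ bits are free of collisions with probability at least $1-\delta/4$, so we analyze the process with exact keys. It has two properties.

1. The grades of the deletions are independent of one another and have the original distribution. Indeed, partners are distinct, and each deletion takes its partner's grade and resamples it only within $\{\ell<j_0\}$.
2. A deletion belongs to level $m$ exactly when its partner does.

Run one sketch of Section 3 on the insertions and another on the deletions. By property 2, the product of their level-$m$ series encodes the survivors at that level, with multiplicity. If the level is open in a sketch, its series is computed from the list. Add the residual estimates of the two sketches in (1).

By property 1, the updates within each sketch have independent bits. Proposition 1 and the bounds for events (A)–(C) therefore hold for each sketch separately. The bound for (D) holds for the surviving insertions. A union bound, which needs no independence between the sketches, gives error at most $\epsilon n$ except with probability $7\cdot2^{-p}\le\delta/2$.

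At any time, the number of tags is a sum of independent indicators with mean at most $\alpha s$. Put $p'=\lceil\log(4\bar N/\delta)\rceil$, and stop if this number ever exceeds $2(\alpha s+p')$. By Lemma 1 and a union bound over time, this has probability at most $\delta/4$.

**Theorem 2.** *For bounded deletion streams with arbitrary multiplicities and any total order, there is an $(\epsilon,\delta)$ rank sketch using $O(K)$ words and $O(\alpha K+\log\bar N)$ tags of $O(\log(\bar N/\delta))$ bits. If $L\ge\alpha\log(\bar N/\delta)$, the total is $O(K+\log\bar N)$ words.*

### 4.2 Integer Keys

For the usual order on $\{0,\dots,U-1\}$, we can avoid tags at every key length. A coarse q-digest accounts for most of the rank, and Count Sketches estimate the part it misses. Let $V$ be the least power of two that is at least $\sqrt\alpha/\epsilon$. For a large integer constant $C'$, put
$$M=C'LV,\qquad G=\lceil\log30L\rceil,\qquad\theta_j=2^{-j}n/V\quad(0\le j\le G).$$
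The values $\theta_j$ are needed only at query time, when $n$ is known from an exact counter.

**Short counters.** We first thin the stream, following [11]. Let $Q$ be a sufficiently large power of two, polynomial in $\alpha L/\epsilon$. Instance 1 keeps every update and answers queries while $N<Q^2$. Instance $g\ge2$ ignores the first $Q^{g-1}$ updates. It keeps each later update independently with probability $Q^{1-g}$ and gives it weight $Q^{g-1}$. It answers while $Q^g\le N<Q^{g+1}$. At most two instances run at once.

Consider the answering instance. Let $f(B)$ be the number of survivors in an interval $B$, and let $f'(B)$ be the signed weight of the kept updates in $B$. Put $R'(x)=f'([0,x])$. For $1\le i\le L$, let $e^{(i)}$ be the vector of differences $f'(B)-f(B)$ over the dyadic intervals of depth $i$.

The ignored prefix has at most $N/Q$ updates, and the sampling variances sum to at most $N^2/Q$. Hence each of $\mathbb E\|e^{(i)}\|_2^2$ and $\mathbb E(R'(x)-R(x))^2$ is at most $2N^2/Q\le8\alpha^2n^2/Q$. By Markov's inequality and the choice of $Q$, with probability at least $0.98$,
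$$\max_i\|e^{(i)}\|_2\le\frac{\theta_G}2,\qquad|R'(x)-R(x)|\le\frac{\theta_G}2,\qquad\text{total kept weight}\le100N.\tag{4}$$
In that case at most $100Q^2$ updates are kept. An instance stops if it exceeds this number, so its counters need only $O(\lambda)$ bits. We now condition on a sample that satisfies (4).

**The digests.** Keep an eager q-digest [9, 17] for the kept insertions and another for the kept deletions. Each works on the binary tree of dyadic intervals. When a digest receives its $t$th update, place $M$ units on the leaf of that key. Then, while some nonempty node has a parent with fewer than $t$ units, move one unit up to the parent.

Each internal node holds at most $t$ of the $tM$ units. Every nonempty node other than the root has a parent with exactly $t$ units. The nonempty nodes therefore form a rooted subtree with at most $2M+1$ nodes. Its shape and counts take $O(M\lambda)$ bits.

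Give each unit a $1/M$ share of the signed weight of its update. Let $W(B)$ be the signed weight that the two digests hold at $B$ and below. If $x=U-1$, return $n$. Otherwise $[0,x]$ is the disjoint union of the left siblings $B_i$ of the nodes on the path to $x+1$. There is at most one $B_i$ at each depth $i$, and sums over $i$ below range over these depths.

Put $u_i=f'(B_i)-W(B_i)$. This is the signed weight of the units with keys in $B_i$ that are stored above $B_i$. All such units lie at the $L$ internal nodes of the path. Therefore
$$R'(x)=\sum_i\big(W(B_i)+u_i\big),\qquad\sum_i|u_i|\le\frac{200\alpha Ln}{M}.\tag{5}$$

**The missing weight.** We use the standard Count Sketch guarantee [5]. Fix a vector $v$, a coordinate, and a vector $v'$ with at most $\beta$ nonzero entries. Then $O(\log(1/\gamma))$ rows of $O(\beta)$ counters, with pairwise independent hashing, estimate that coordinate of $v$ within $\|v-v'\|_2/\sqrt\beta$, except with probability $\gamma$.

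For each depth $i$ and each $0\le j\le G$, consider a Count Sketch of $f'$ at depth $i$, with $\beta=2^{j+1}V$ and $O(\log L)$ rows. Removing the $\beta$ largest entries of $f$ at that depth leaves Euclidean norm at most $n/\sqrt\beta$. By (4), the error bound is at most $n/\beta+\theta_G/2\le\theta_j$. Subtracting $W(B_i)$ gives estimates $\hat u_{i,j}$. With probability at least $0.99$, all of them satisfy $|\hat u_{i,j}-u_i|\le\theta_j$. This is a union bound, so the sketches can share hash functions, with outputs truncated to the required widths. Condition on hash functions for which it holds.

We store only some of these sketches, in the spirit of precision sampling [2] and randomized telescoping [16]. For each depth, independently draw $G_i\in\{0,\dots,G\}$ with $\Pr[G_i\ge j]=2^{-j}$, and store the sketches with $j\le G_i$. The expected number of counters is $O(VL\log^2L)$. The instance stops if the number exceeds 100 times its expectation, which has probability at most $0.01$.

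Let $v_{i,j}=\hat u_{i,j}$ if $|\hat u_{i,j}|>2\theta_j$, and let $v_{i,j}=0$ otherwise. Return
$$\hat R(x)=\sum_i\Big(W(B_i)+v_{i,0}+\sum_{j=1}^{G_i}2^j(v_{i,j}-v_{i,j-1})\Big).$$

We have $|v_{i,j}-u_i|\le3\theta_j$. Over the choice of the $G_i$, the mean of $\hat R(x)$ is $\sum_i(W(B_i)+v_{i,G})$. This is within $3L\theta_G\le\epsilon n/10$ of $R'(x)$.

The difference $v_{i,j}-v_{i,j-1}$ has absolute value at most $9\theta_j$, and it vanishes unless $|u_i|>\theta_j$. The $i$th summand therefore has standard deviation at most
$$\sum_{j\geq1:\ \theta_j<|u_i|}9\theta_02^{-j/2}\le31\sqrt{\theta_0|u_i|}.$$
The summands are independent. By (5), the variance of $\hat R(x)$ is $O(\alpha n^2/(C'V^2))=O(\epsilon^2n^2/C')$. For large $C'$, Chebyshev's inequality puts $\hat R(x)$ within $\epsilon n/2$ of its mean with probability at least $0.99$.

Altogether, the error is at most $\epsilon n$ with probability at least $0.95$. The median of $O(\Lambda)$ independent copies gives the following.

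**Theorem 3.** *For bounded deletion streams of $L$-bit integers with arbitrary multiplicities, there is an $(\epsilon,\delta)$ rank sketch using*
$$O\Big(\frac{\sqrt\alpha}{\epsilon}\,L\,\log^2L\,\log\frac{\alpha L}{\epsilon}\,\log\frac1\delta+\log\bar N\Big)$$
*bits, including its hash seeds.*

## 5 LOWER BOUND

Lower bounds for comparison-based summaries do not cover a sketch that hashes keys and multiplies them together. We therefore use a broader model. A *comparator algorithm* keeps $S$ bits between operations and has free read-only random bits. It may compute arbitrarily with keys. It learns their order only by calling a comparator on two $L$-bit strings of its choice, at most $2^{L/4}$ times per operation. It must be correct for every total order.

Assume $\epsilon\le1/32$, $7\le\Lambda\le\alpha$, and $L\ge C_0\log(\alpha/\epsilon)$ for a large constant $C_0$. In this range the sketch of Theorem 1 is a comparator algorithm, since it makes $\mathrm{poly}(\alpha/\epsilon)$ comparisons per operation.

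Our instance uses nested intervals, as does the adversary of [6]. The counting step is in the style of memory bounds for random oracles [7].

### 5.1 The Hard Streams

Set
$$g=\Big\lfloor\frac{\Lambda-3}4\Big\rfloor,\qquad w=\min\Big\{\lfloor\alpha\rfloor,\Big\lfloor\frac g{256\epsilon^2}\Big\rfloor\Big\},\qquad c=\Big\lfloor\frac{\sqrt{g/w}}{16\epsilon}\Big\rfloor,\qquad n=cw.$$
Then $g\ge1$, $w\ge4g$, $c\ge1$, and
$$\frac{\sqrt{gw}}{32}\le\epsilon n\le\frac{\sqrt{gw}}{16}.\tag{6}$$

Choose $M=n(w+1)$ distinct, uniformly random keys $y_{h,r}$, for $1\le h\le n$ and $1\le r\le w+1$. Our assumption on $L$ gives $8M^2\le2^{L/4}$. The keys with first index $h$ form *chain $h$*, and the chains are ordered by $h$.

Each $y_{h,r}$ with $r\le w$ has an independent uniform *direction*. It lies either below or above all keys $y_{h,r'}$ with $r'>r$. All other strings precede these keys and are ordered lexicographically.

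The stream has $w$ rounds, and round $r$ inserts $y_{1,r},\dots,y_{n,r}$. Then a uniformly random set of $c$ chains is chosen to survive, and the inserted keys of all other chains are deleted. The query is $y_{h^*,w+1}$, for a uniformly random surviving chain $h^*$. There are $n$ survivors and $wn\le\alpha n$ insertions.

### 5.2 Keys That the Algorithm Can Name

A key is *named* when it is passed to the comparator. Let $t=\lceil n/16\rceil$, and suppose for contradiction that $S\le Lt/4$. In the next lemma, imagine that all $c$ possible queries are run after the stream, each from the final memory state.

**Lemma 3.** *Fix the surviving chains. Let $Y$ be a set of the keys, specified by their indices. Consider a consecutive period of operations in which no key of $Y$ is an input. Except with probability $2^{-L/4}$, fewer than $t$ keys of $Y$ are named in this period. If the period starts the stream, then except with probability $2^{-L/2}$ none is named.*

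*Proof.* Fix the random bits, the directions and the keys outside $Y$. First run the period from one fixed memory state, enforcing the limit on comparator calls. There are at most $2M$ operations, so at most $4M2^{L/4}$ strings are submitted.

For each submitted string, reveal whether it is a key of $Y$, and if so which one. This information determines the comparator's answers. Given the past, a string is a new key of $Y$ with probability at most
$$\frac{M}{2^L-M-4M2^{L/4}}\le2M2^{-L}.$$
The probability of at least $q$ such hits is thus at most $(8M^22^{-3L/4})^q\le2^{-Lq/2}$.

The initial state does not depend on the keys, so $q=1$ gives the second claim. For the first, take $q=t$ and a union bound over the $2^S$ states. The result is $2^{S-Lt/2}\le2^{-L/4}$. ∎

### 5.3 The Remaining Error

The direction of $y_{h,r}$ is *read* when this key is compared with some $y_{h,r'}$ with $r'>r$. No other comparison depends on it. We bound the expected number of directions read in chain $h^*$, according to when the comparison occurs.

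- **By the end of round $r$.** The comparison names a later key before that key is input. By the second claim of Lemma 3, the contribution over all $r$ is at most $w2^{-L/2}$.
- **In a later round.** Apply Lemma 3 to the keys of round $r$ and the period of rounds $r+1,\dots,w$. Except with probability $2^{-L/4}$, at most $n/16$ of them are named. The chain $h^*$ is uniform and independent of the insertion phase. The contribution over all $r$ is at most $w(1/16+2^{-L/4})$.
- **During the deletions or the query.** Apply Lemma 3 to the $n$ survivors and the period consisting of the deletions and all $c$ queries. Averaging over the $c$ surviving chains gives a contribution of at most $n/(16c)+w2^{-L/4}$.

The sum is at most $w/4$. So with probability at least $1/2$, chain $h^*$ has $v\ge w/2$ unread directions.

Fix the keys, the surviving chains, $h^*$ and the random bits. The actual execution is then a decision tree on the directions. At each leaf the output is fixed, and the unread directions are independent and uniform. The true rank is a constant plus the number of keys of chain $h^*$ that lie below the query. Hence $R-\hat R=z+Z/2$, where $z$ is fixed and $Z$ is a sum of $v$ independent signs. By the symmetry of $Z$, assume $z\ge0$.

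Split the signs into $g$ blocks of size $\beta=\lfloor v/g\rfloor\ge w/(4g)$ and a remainder. A block sum has second moment $\beta$ and fourth moment at most $3\beta^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt\beta/2$ with probability at least $3/32>1/16$. The remainder is nonnegative with probability at least $1/2$. So with probability at least $2^{-4g-1}$,
$$R-\hat R\ge\frac{g\sqrt\beta}4\ge\frac{\sqrt{gw}}8>\epsilon n.$$
The overall failure probability is at least $2^{-4g-2}\ge2\delta$, a contradiction. Therefore $S>Lt/4\ge Ln/64$, and (6) gives the following.

**Theorem 4.** *Let $\epsilon\le1/32$, $7\le\log(1/\delta)\le\alpha$ and $L\ge C_0\log(\alpha/\epsilon)$. Every comparator algorithm that is an $(\epsilon,\delta)$ rank sketch for bounded deletion streams with distinct keys uses*
$$\Omega\Big(L\cdot\min\Big\{\frac{\sqrt{\alpha\log(1/\delta)}}{\epsilon},\ \frac{\log(1/\delta)}{\epsilon^2}\Big\}\Big)$$
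*bits.*

With distinct keys we may take $\bar N\le2^{L+1}$, so a word has $\Theta(L)$ bits. If in addition $\alpha\le\Lambda/\epsilon^2$, Theorems 1 and 4 agree in $\alpha$, $\epsilon$ and $\delta$ up to a factor $O(\log^2\alpha)$.

## 6 CONCLUSIONS

Rank estimation under bounded deletions needs only a square-root dependence on $\alpha$, up to logarithms, both for distinct keys under any order and for multisets of integers. For comparator algorithms in the range of Theorem 4, the factor $\sqrt{\alpha\log(1/\delta)}$ is necessary whenever $\alpha\le\Lambda/\epsilon^2$. Two questions remain. Our lower bound does not apply to the known order on the integers, where a smaller exponent may be possible. We also do not know whether the tags of Theorem 2 can be avoided for short, repeated keys under an arbitrary order.
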